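# RECONSTRUCTION OF TIME-CONCENTRATED BANDLIMITED SIGNALS FROM SELECTED NYQUIST SAMPLES TO WITHIN A CONSTANT FACTOR OF THE n-WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper treats the class of signals produced by an ideal lowpass filter of bandwidth $B$ from inputs of at most unit energy confined to a given interval of length $T$. Error is measured by the worst $\mathcal L_2$-distance over the class. It is shown that for every $n$, $B$, $T$ and clock phase, some $n$ of the Nyquist samples permit a linear reconstruction whose error is at most an absolute constant times the Kolmogorov $n$-width, the least error possible with any $n$ linear measurements. The instants and the reconstruction are explicit. The instants depend on $n$ and are generally not consecutive. Errors in the samples are amplified by at most a constant times $n$.

The remaining cost of Nyquist sampling is then found asymptotically. For a fixed error $\epsilon<1/\sqrt2$, the least number of exact Nyquist samples required as $BT\to\infty$ is

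$$2BT+\pi^{-2}\operatorname{arccosh}\bigl(1/(2\epsilon^2)\bigr)\log BT+o(\log BT).$$

This is the counterpart for Nyquist samples of the Landau–Widom dimension formula.

## I. INTRODUCTION

Suppose that a signal of limited duration and energy has passed through a lowpass filter, and that we may record $n$ numbers from which to rebuild the output. The best linear measurements are its coordinates in the prolate spheroidal wave function (PSWF) basis. The convenient ones are its values at the ticks of a Nyquist rate clock. Meier [1] asked whether the convenient numbers can be made to serve almost as well as the best ones. His computations for $2BT\approx4$ were encouraging, and he expected similar behavior in high dimensions.

This paper answers the question affirmatively, in every dimension and at every accuracy, provided that we may decide which ticks to record. Some such freedom is necessary.

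**The Signal Class:** Time will be measured in Nyquist intervals, so that the duration $T$ is itself the number usually written $2BT$. Put $L=T/2$ and $I=[-L,L]$. Let $\mathcal B$ be the space of finite-energy functions with spectrum in $[-\pi,\pi]$, and let $B$ henceforth denote orthogonal projection onto $\mathcal B$. The class is

$$P=\{Bx:\ x=0\text{ outside }I,\ \|x\|\le1\}.\tag{1}$$

The norm $\|\cdot\|$ is taken over the whole line, and $\|\cdot\|_I$ over $I$.

**The Measurement Process:** The Nyquist instants form a grid $X=\tau+\mathbb Z$ of arbitrary phase $\tau$. The functions $s_k(t)=\sin\pi(t-k)/(\pi(t-k))$, $k\in X$, are an orthonormal basis of $\mathcal B$, and for $f=Bx$

$$f(k)=\int_I x(t)s_k(t)\,dt.\tag{2}$$

We record these numbers on a finite set $\Lambda\subset X$. The sampling subspace $\Phi_\Lambda$ is spanned by the $s_k$ with $k\in\Lambda$. The other instants of $X$ will be called holes.

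**Error Measures and Widths:** The least worst-case error of any reconstruction from these samples is attained by a linear one [2], and equals

$$e(\Lambda)=\sup\{\|f\|: f\in P,\ f=0\text{ on }\Lambda\}=\sup_{g\in\mathcal B,\ \|g\|\le1}\ \min_{v\in\Phi_\Lambda}\|g-v\|_I.\tag{3}$$

The two expressions are the norms of an operator and its adjoint. They are the same for real and for complex signals.

No $n$ linear measurements give an error below the width $d_n=d_n(P)=\lambda_{n+1}^{1/2}$, where $\lambda_1>\lambda_2>\cdots$ are the eigenvalues of the form $\|g\|_I^2$ on $\mathcal B$. The extremal subspace $\Psi_n$ is spanned by the first $n$ PSWFs [3,4]. Landau and Widom [5] proved that for fixed $0<\epsilon<1$ the least $n$ with $d_n\le\epsilon$ is

$$T+\frac1{\pi^2}\log\frac{1-\epsilon^2}{\epsilon^2}\,\log T+o(\log T).\tag{4}$$

**Earlier Reconstruction Processes:** Landau and Pollak [4] showed that the truncated cardinal series cannot replace the PSWF expansion in their dimension theorem. Meier's Method 1 projects that series onto an extremal subspace. His Method 2 finds the member of $\Psi_n$ having the given samples, an idea now known as consistent reconstruction [6]. If the grid is abandoned, Melkman's optimal interpolation theorem [7], read through (3), shows that sampling at the zeros of a PSWF attains $d_n$. Those zeros crowd together near the ends of $I$ more closely than a Nyquist clock allows.

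Choosing instants from the grid is a case of column subset selection. The general bounds of Deshpande, Rademacher, Vempala and Wang [8] and Osinsky [9] give an error of order $(n\sum_{j\ge n}d_j^2)^{1/2}$, which is at least $\sqrt n\,d_n$. The recent sampling bounds of Chkifa, Dolbeault, Krieg and Ullrich [10] also contain a growing factor with $n$ samples, and remove it by taking a multiple of $n$ samples. We shall need neither a growing factor nor an additional sample.

## II. RECONSTRUCTION SCHEMES AND ERROR BOUNDS

Since the cardinal series is exact when all samples are known, it is enough to estimate the signal at the holes. Let $\Lambda$ have $n$ points, and let $Q$ be a monic polynomial of degree $n$ which vanishes at no hole. Define

$$S(t)=\sin\pi(t-\tau),\qquad \omega(t)=\prod_{k\in\Lambda}(t-k),\qquad G=SQ/\omega.\tag{5}$$

Keep the recorded values, assign to each hole $h$ the value

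$$\hat f(h)=\sum_{k\in\Lambda}\frac{G(k)}{G'(h)(h-k)}\,f(k),\tag{6}$$

and sum the cardinal series. Continuing Meier's numbering, we call this Method 3. It is rational interpolation with preassigned poles [11], applied to the samples after their alternating signs have been removed.

The error will be small if $G$ is small on $I$ compared with its slope at the holes. A PSWF of high order behaves in this way, which suggests copying the distribution of its zeros. For $a>L$ let

$$\rho(t)=\sqrt{\frac{t^2-a^2}{t^2-L^2}}\quad(|t|<L\text{ or }|t|>a),\qquad 
\sigma(t)=\begin{cases}1,&|t|\le a,\\ 1-\rho(t),&|t|>a.\end{cases}\tag{7}$$

For $n>T$, determine $a=a_n$ by

$$\int_I\rho(t)\,dt=n.\tag{8}$$

The zeros of $Q$ are placed in $I$ with density $\rho$, and the recorded instants are chosen with density $\sigma$. Thus every tick is used out to $\pm a$, and beyond this the samples thin out. The exact rule is given in Appendix I, together with simpler choices for the cases in which $n\le T$ or $a-L$ is below a fixed constant.

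**Theorem 1: Uniform Error Bound:** There is an absolute constant $C$ with the following property. For every $T>0$, every phase $\tau$ and every $n\ge1$, there are a set $\Lambda\subset X$ of exactly $n$ instants, all in $|t|\le Cn^2$, and a linear reconstruction $\mathcal R$ with values in $\mathcal B$, such that

$$\|f-\mathcal R(f|_\Lambda+\nu)\|\le C\,d_n+C\,n\,\|\nu\|_{\ell^2}\tag{9}$$

for all $f\in P$ and all vectors $\nu$ of sample errors. In particular, $d_n\le e(\Lambda)\le Cd_n$.

A constant factor in the error still affects the second term of (4). The next theorem determines that term for Nyquist samples.

**Theorem 2: Number of Samples Required:** Fix $0<\epsilon<1$, and let $N(\epsilon)$ be the least size of a set $\Lambda\subset X$ with $e(\Lambda)\le\epsilon$. As $T\to\infty$, uniformly in $\tau$,

$$N(\epsilon)=T+\frac{\gamma(\epsilon)}{\pi^2}\log T+o(\log T),\qquad
\gamma(\epsilon)=\begin{cases}\operatorname{arccosh}\dfrac1{2\epsilon^2},&\epsilon<1/\sqrt2,\\[4pt]0,&\epsilon\ge1/\sqrt2.\end{cases}\tag{10}$$

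The sets which achieve (10) contain all ticks in and near $I$, and further ticks at nearly geometrically increasing distances from it. The lower bound covers every subset of the grid. Proofs are given in Appendices I and II.

Several ingredients have precedents. Densities which saturate a grid occur in Rakhmanov's theory of discrete extremal polynomials [12]. Replacing a logarithmic potential by one point per unit mass is a standard device [13]. Bonami and Karoui [14] used elliptic integrals of the kind below to determine $\lambda_n$ within polynomial factors. The reduction of an eigenvalue count to a convolution follows [5]. The chief task in Theorem 1 is to keep all points on the grid, and their number exact, while losing only a bounded factor.

## III. APPLICATION

**The Cost of the Clock:** The coefficients of $\pi^{-2}\log T$ in (4) and (10) compare as follows.

| Error $\epsilon$ | Arbitrary measurements | Selected Nyquist samples |
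|---|---|---|
| 0.5 | 1.099 | 1.317 |
| 0.3 | 2.314 | 2.400 |
| 0.1 | 4.595 | 4.605 |

The difference is positive, and is asymptotic to $\epsilon^2$ as $\epsilon\to0$.

If $n=T+\alpha\pi^{-2}\log T+O(1)$ with $\alpha>0$ fixed, the two formulas give

$$d_n^2\to\frac1{1+e^\alpha},\qquad \min_{|\Lambda|=n}e(\Lambda)^2\to\frac1{2\cosh\alpha}.$$

Taking $e^\alpha=1+\sqrt2$ shows that the constant multiplying $d_n$ in Theorem 1 cannot be less than $\sqrt{(1+\sqrt2)/2}=1.098\ldots$

**Reconstruction in the Extremal Subspace:** Projecting the reconstruction of Theorem 1 onto $\Psi_m$ gives a linear transformation from $n$ samples to $m$ PSWF coordinates. For exact samples its squared error is at most $d_m^2+C^2d_n^2$, by orthogonality. For sufficiently large $n$, Meier's own transformation does as well.

**Corollary: Method 2 Error:** There is an absolute constant $C_1$ such that, if $n\ge C_1(T+1)$ and $\Lambda$ is the set constructed for Theorem 1, then each $f\in P$ has a unique interpolant on $\Lambda$ from $\Psi_n$. Its error is at most $2Cd_n$.

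**Consecutive Samples:** Selection cannot be dispensed with. For fixed $T$, $\tau=0$ and $n=2N+1$, Appendix I shows that

$$\liminf_{N\to\infty}\bigl(e(\{-N,\dots,N\})/d_n\bigr)^{1/n}\ge4/\pi.\tag{11}$$

## IV. CONCLUSIONS

For the class $P$, properly chosen Nyquist samples are as informative as the same number of extremal coordinates, up to an absolute factor in the error. At a fixed error and large $T$, the restriction to the grid changes the logarithmic term of the dimension, and Theorem 2 gives the new coefficient.

We have not evaluated $C$, and the sets for different $n$ need not be nested. The proofs use the ideal filter and the exact Nyquist rate. Other filters, other clocks, and the behavior of Method 2 for $n$ close to $T$ remain to be studied.

## Appendix I - Proof of the Uniform Error Bound

In this appendix $\lesssim$, $\asymp$ and $O(1)$ involve absolute constants unless otherwise stated. Write $\delta=a-L$, $A=a^2-L^2$, and

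$$U(z)=\int_I\log|z-s|\,\rho(s)ds,\qquad V(z)=\int_{\mathbb R}\log|z-s|\,\sigma(s)ds,\qquad F=\pi\int_L^a\sqrt{\frac{a^2-s^2}{s^2-L^2}}\,ds.$$

A subscript $n$ indicates that $a=a_n$.

**Lemma 1:** We have $\int\sigma=n$. On the real line $u=U-V$ is nonpositive, equals $-F$ on $I$, and vanishes for $|t|\ge a$. If $a\ge1$, then

$$e^{u(t)}\le 2\max(|t|,L)/a.\tag{12}$$

Further,

$$2a_n\le n\le\pi a_n,\qquad 0<\frac{da}{dn}\le\frac1\pi,\qquad e^{F_{n+1}-F_n}\lesssim \frac{a_{n+1}}L,\qquad F\lesssim\delta\sqrt{a/L}.\tag{13}$$

**Proof:** Let $q(z)=\sqrt{(z^2-a^2)/(z^2-L^2)}$ in the upper half-plane, with $q(\infty)=1$. The function $q-1$ is $O(z^{-2})$ at infinity and has integrable boundary singularities. The real part of its boundary value is $\rho1_I-\sigma$. By Cauchy's theorem this density has integral zero, and

$$\int\frac{(\rho1_I-\sigma)(s)}{z-s}\,ds=-i\pi(q(z)-1).$$

Hence $u'=\pi\operatorname{Im}q$, which is $\pi|q|$ on $(L,a)$, is $-\pi|q|$ on $(-a,-L)$, and is zero elsewhere. Since $u(\pm\infty)=0$, the first assertions follow. For $a\ge1$ we have $u'(s)\ge1/s$ on $L<s<a/2$, which gives (12).

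In terms of complete elliptic integrals of modulus $L/a$, equation (8) reads $n=2a\mathbf E$. Also $dn/da=2\mathbf K\ge\pi$ and $dF/da=\pi\mathbf K'$. Thus $dF/dn\le\mathbf K'\le\log(a/L)+O(1)$. The last bound in (13) follows from $(a+s)/(s+L)\le a/L$ in the integral for $F$. ∎

We next replace densities by points. The following fact will be used repeatedly. If a signed measure $\mu$ has density at most a constant times $\ell^{-1}|v|^{-1/2}(1+|v|)^{-3/2}$ in modulus, where $v=(s-s_0)/\ell$, then

$$\int\log|z-s|\,d\mu(s)=\mu(\mathbb R)\log(\ell+|z-s_0|)+O(1),\qquad z\in\mathbb C.\tag{14}$$

To see this, scale to $\ell=1$, $s_0=0$. The ratio $|z-s|/(1+|z|)$ is at most $1+|s|$. For $|z|\ge1$ it falls below $1/4$ only where $|s-z|\le|z|/2$, and there the density is $O(|z|^{-2})$. For $|z|\le1$ the singularities are uniformly integrable.

Until the proof of Theorem 1, assume $\delta\ge\delta_0$, a sufficiently large absolute constant. Let $b>a$ be the point where $\rho=1/2$. Then $b^2-a^2=A/3$, so $b-a\asymp\delta$.

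A *chain* for a density $w$ is a succession of adjacent intervals $J_j$, called cells, each of mass one. Let $\ell_j$ be the length and $y_j$ the median of $J_j$. We use the following chains and their mirror images:

(a) $w=\rho$, with $n$ cells filling $I$;

(b) $w=\rho$, with finitely or infinitely many cells starting at $a$;

(c) $w=\sigma$, with cells in $[b,A]$;

(d) $w=1$, with finitely many cells.

**Lemma 2:** For each of these chains and each complex $z$, with $J_i$ a cell nearest to $z$,

$$\sum_j\Bigl[\log|z-y_j|-\int_{J_j}\log|z-s|\,w(s)ds\Bigr]=\log\frac{|z-y_i|}{\ell_i+|z-y_i|}+O(1).\tag{15}$$

Adjacent cells have comparable lengths, and $y_j$ is at distance $\asymp\ell_j$ from both ends of $J_j$.

**Proof:** In case (a) let $r=L-|s|$, so that $w\asymp\sqrt{a(\delta+r)/(Lr)}$. In case (b) let $r=s-a$, so that $w\asymp\sqrt{r/(\delta+r)}$. In both cases $|w'/w|\le1/r$, and the mass between the endpoint and $s$ is $\asymp rw$. Therefore $|(1/w)'|\lesssim1$ once this mass exceeds $1/4$. In case (c), differentiating $1/w=(1+\rho)(s^2-L^2)/A$ gives $|(1/w)'|\le6s/A\le6$.

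Now $(1/w)'$ is the derivative of $-\log w$ with respect to mass. Hence $w$ varies by a bounded factor on each cell, except on the quarter of its mass adjoining $\pm L$ in (a) or $\pm a$ in (b). The length $r_0$ of such a quarter satisfies $r_0w(r_0)\asymp1$. It follows that $w\lesssim(\ell_jr)^{-1/2}$ on these quarters and $w\asymp1/\ell_j$ elsewhere. This proves the last sentence of the lemma.

By (14), the $j$th term of (15) is $\log\bigl(|z-y_j|/(\ell_j+|z-y_j|)\bigr)+O(1)$, which is $O(1)$ for $j\ne i$. Set aside $J_i$, its neighbors, and the end cells. The rest form at most two runs. On them $w(s)|z-s|\gtrsim1$, since a whole neighboring cell separates $s$ from $\operatorname{Re}z$.

With mass as the variable, the remaining terms are errors of the midpoint rule for $\log|z-s|$. The derivative of this function with respect to mass is

$$\frac{s-\operatorname{Re}z}{w(s)|z-s|^2}=O(1).$$

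Its derivative in $s$ has the form $R_1+R_2\rho$, with $R_1,R_2$ rational of bounded degree, and so changes sign a bounded number of times. The displayed function therefore has total variation $O(1)$ on each run. This variation bounds the sum of the absolute midpoint errors. ∎

**Choice of the Instants:** The zeros of $Q$ are the medians of chain (a). To choose $\Lambda$, carry out the following steps on the right of $I$, and their analogues on the left.

1. Starting at $a$, lay off cells for $\rho$ as long as they stay in $[a,b]$. Call them *hole cells*, and let $b^-$ be where they end.
2. Let $c$ be the first point of $X+\frac12$ with $c\ge b$. Define $b^+\ge c$ by $\int_{b^-}^{b^+}\sigma=c-b^-$.
3. Starting at $b^+$, lay off cells for $\sigma$ as long as they stay in $[b^+,A]$. Call them *sample cells*.
4. In each chain move the medians $y_j$ successively to grid points $x_j$, keeping $\sum_{i\le j}(x_i-y_i)$ in $(-\frac12,\frac12]$.

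Take all grid points between $c$ and its left counterpart $c'$. Delete the points $x_j$ of the hole cells and add those of the sample cells. Finally add the grid points nearest to $2A,\dots,(p+1)A$, where $p$ makes the total $n$. The intervals of length $A$ centered at $2A,\dots,(p+1)A$ also count as sample cells.

**Lemma 3:** This construction is well defined, with $1\le p\le4$. The function

$$m(t)=e^{-V(t)}\prod_{k\in\Lambda}\max(1,|t-k|)$$

satisfies, for real $t$,

$$m(t)\asymp\begin{cases}\ell_j/(1+|t-x_j|)&\text{in a hole cell }J_j,\\ (1+|t-x_j|)/\ell_j&\text{in a sample cell }J_j,\\ 1&\text{elsewhere.}\end{cases}\tag{16}$$

The hole cells have $\sum\ell_j^2\lesssim\delta$. The sample cells have $\sum\ell_j\lesssim A$ and $\ell_j\lesssim1+|x_j|-b$.

**Proof:** Near $b$ we have $|\rho'|\lesssim1/\delta$. For large $\delta_0$, both $\rho$ and $\sigma$ thus lie in $[\frac13,\frac23]$ on $[b-20,b+20]$, and $b^+-b^-\le12$. Also $A\ge\delta_0a$, and $A/(2t^2)\le\sigma\le4A/(3t^2)$ for $|t|\ge A/3$. Hence each chain of step 3 ends beyond $|t|=A/3$, and the tail beyond it has mass less than $7/3$.

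The densities in steps 1 and 3 are at most $1/2$, so each median is at least one unit from the ends of its cell. Since $|x_j-y_j|<1$, the point $x_j$ is interior to that cell. The added and deleted points are therefore distinct.

The density $\sigma$ is the sum of the following pieces:

- $1$ on $[c',c]$;
- $-\rho$ on the hole cells;
- $\sigma$ on the cells of step 3;
- $\sigma$ on the two tails;
- $\sigma1_{[b^-,b^+]}-1_{[b^-,c]}$ and its left counterpart.

The last two corrections each have mass zero by step 2. Since $\int\sigma=n$, the tails have total mass $p$, whence $1\le p\le4$.

We compare each piece with its points. By (14), the corrections have potential $O(1)$, and the tails have potential $p\log(A+|t|)+O(1)$. The latter accounts for the last $p$ points in the manner stated in (16).

Lemma 2 applies to the other pieces, and it remains to check the effect of step 4. Boundedly many medians have $|t-y_j|<3$, and moving one changes $\log m$ by at most one. For the others,

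$$\log|t-x_j|-\log|t-y_j|=-\frac{x_j-y_j}{t-y_j}+O(|t-y_j|^{-2}).$$

The partial sums of $x_j-y_j$ are bounded. Summation by parts on each side of $t$ shows that the total change is $O(1)$. This proves (16).

For a hole cell the Schwarz inequality gives $\ell_j^2\le\int_{J_j}1/\rho$, and $\int_a^b1/\rho\lesssim\delta$. The sample cells are disjoint and lie in $|t|\le6A$. In step 3 the first has bounded length, and each later one is comparable to its predecessor. This gives the last inequality, which is immediate for the final $p$ points. ∎

The next lemma bounds the error of Method 3.

**Lemma 4:** With these choices, Method 3 has error $\lesssim(L/a)^{1/2}e^{-F}$ on $P$, and its norm as a map from $\ell^2(\Lambda)$ to $\mathcal B$ is $\lesssim n$.

**Proof:** For any $\Lambda$ and $Q$ allowed in (5), the function $G(t)/(t-h)$ belongs to $\mathcal B$. Its cardinal series is

$$\frac{G(t)}{t-h}=G'(h)s_h(t)+\sum_{k\in\Lambda}\frac{G(k)}{k-h}s_k(t).$$

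Integrating against $x$ and using (2), we obtain

$$f(h)-\hat f(h)=\frac1{G'(h)}\int_I\frac{x(t)G(t)}{t-h}\,dt.\tag{17}$$

Lemma 2 gives $|Q|\lesssim e^U$ everywhere and $|Q|\asymp e^U$ on $\mathbb R\setminus I$. Also $|S(t)|\lesssim\prod_{k\in\Lambda}\min(1,|t-k|)$. All holes lie in $|t|>a$, where $u=0$. Therefore

$$|G(t)|\lesssim e^{u(t)}/m(t),\qquad |G'(h)|\asymp1/m(h).\tag{18}$$

Put $Y(y)=\int_I|x(t)|\,|y-t|^{-1}dt$ for $y\notin I$. This decreases away from $I$. The inequalities of Hilbert and Schwarz give

$$\int_{\mathbb R\setminus I}Y^2\lesssim\|x\|^2,\qquad Y(y)^2\le\frac{T\|x\|^2}{y^2-L^2}.\tag{19}$$

By (17) and (18), the error at $h$ is $\lesssim e^{-F}m(h)Y(h)$. Holes in hole cells contribute $\lesssim\delta T/A\lesssim L/a$ to $\sum m(h)^2Y(h)^2$. The other holes have $m(h)\lesssim1$, and contribute

$$\lesssim\int_{|y|>a-1}Y^2\lesssim\min(1,L/\delta)\lesssim L/a.$$

Parseval's identity proves the first assertion.

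The sum of the squared coefficients in (6) is $\lesssim\sum_{k,h}m(h)^2/\bigl(m(k)^2(h-k)^2\bigr)$. For $k\in[c',c]$ we have $m(k)\gtrsim1$, so the sum over $h$ is $\lesssim1+\delta$.

Let $k$ instead lie in a sample cell of length $\ell$, so that $m(k)\asymp1/\ell$. Holes in hole cells have $|h-k|\gtrsim\ell$ and contribute $\lesssim\delta$. The others have $m(h)\lesssim\min(1,|h-k|/\ell)$ and contribute $\lesssim\ell$. The total over $k$ is $\lesssim n\delta+A\lesssim n^2$. ∎

The same potentials give a matching bound for the width.

**Lemma 5:** $d_{n-1}^2\gtrsim(a_n/L)\,e^{-2F_n}$.

**Proof:** Let $E(z)$ be the sum of the expressions (15) for the two infinite chains of type (b). It is bounded above in the plane and bounded on $I$. Since $1-\sigma=\rho1_{\{|t|>a\}}$, the distributional Laplacian of $\pi|\operatorname{Im}z|-V+E$ is $2\pi$ times the sum of unit masses at the medians. Hence there is an entire function $W$ with

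$$\log|W(z)|=\pi|\operatorname{Im}z|-V(z)+E(z).$$

Let $g=Wp$, where $p$ is now a polynomial of degree less than $n$. By (14), $V(z)-n\log(1+|z|)$ is bounded for fixed $a$ and $L$. Thus $g\in\mathcal B$ by the Paley–Wiener theorem.

By (8), the function

$$\Gamma(z)=p(z)\exp\Bigl(-\int_I\log(z-s)\rho(s)ds\Bigr)$$

is single valued off $I$. It is analytic and bounded there, and vanishes at infinity. On the real line $|g|=|\Gamma|e^{u+E}$, so both boundary values of $\Gamma$ on $I$ have modulus $\lesssim e^F|g|$. Cauchy's formula now gives $|g(y)|\lesssim e^{F+u(y)}Y(y)$ off $I$, with $Y$ formed from $g1_I$.

Use $u\le0$ and (12), together with the first part of (19) for $|y|<2L$ and the second for $|y|\ge2L$. This gives $\int_{\mathbb R\setminus I}e^{2u}Y^2\lesssim(L/a)\|g\|_I^2$. Since also $e^{-F}\le2L/a$,

$$\|g\|^2\lesssim(L/a)e^{2F}\|g\|_I^2.$$

This holds on an $n$-dimensional subspace of $\mathcal B$. The max-min principle gives the required bound for $\lambda_n=d_{n-1}^2$. ∎

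**Proof of Theorem 1:** Let $n_0$ be the first integer greater than $T$ with $a_{n_0}-L\ge\delta_0$. By (13), $a_{n_0}-L\le\delta_0+1$.

If $n\ge n_0$, Lemma 5 for $n+1$ and (13) give

$$d_n^2\gtrsim\frac{a_{n+1}}Le^{-2F_{n+1}}\gtrsim\frac L{a_n}e^{-2F_n}.$$

Lemma 4 then yields (9). All instants satisfy $|k|\le5A+1\lesssim n^2$.

If $n<n_0$, take the $n$ grid points nearest the origin. When $L\ge1/4$, (13) gives $F_{n_0}\lesssim1$, so $d_n\ge d_{n_0-1}\gtrsim1$. The truncated cardinal series then satisfies (9).

When $n<n_0$ and $L<1/4$, the number $n$ is bounded by an absolute constant. Use Method 3 with $Q=t^n$. Every hole has $|h|\ge1/2$, and $|G'(h)|\gtrsim1$. Also $|G|\lesssim1$ on $\Lambda$ and $|G|\lesssim L^n$ on $I$. The method thus has bounded norm, and by (17) its error is $\lesssim L^{n+1/2}$.

On the other hand, the functions $g=p(t)\,s_0(t/(n+1))^{n+1}$ with $\deg p\le n$ form an $(n+1)$-dimensional subspace of $\mathcal B$. If the largest coefficient of $p$ has modulus one, then $\|g\|\lesssim1$ and $\|g\|_I\gtrsim L^{n+1/2}$. Hence $d_n\gtrsim L^{n+1/2}$. ∎

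**Proof of the Corollary:** For large $C_1$, (13) ensures $n\ge n_0$. Lemmas 4 and 5 give $e(\Lambda)/d_{n-1}\lesssim L/a\lesssim1/C_1$, so we may assume $e(\Lambda)\le d_{n-1}/2$.

Suppose $y\in\mathcal L_2(I)$ and $By=0$ on $\Lambda$. Write $y=y_1+y_2$, with $y_1$ in the restriction of $\Psi_n$ to $I$ and $y_2$ orthogonal to it. Then

$$d_{n-1}^2\|y_1\|^2\le\|By\|^2\le e(\Lambda)^2(\|y_1\|^2+\|y_2\|^2),$$

so $\|By\|\le2e(\Lambda)\|y_2\|$. The case $y_2=0$ proves unique solvability. The interpolation error is of the form $By$ with $\|y_2\|\le1$, which proves the bound. ∎

**Proof of (11):** Constants here may depend on $T$. Let $Q$ be the monic orthogonal polynomial of degree $n$ for the weight $(S/\omega)^2$ on $I$, and let $x=G1_I/\|G\|_I$. By (2), $Bx$ vanishes on $\Lambda$. At $h=n^2$ we have $|G'(h)|\lesssim1$, so (17) gives $e(\Lambda)\gtrsim\|G\|_I/n^2$.

The sine product shows that $|S/\omega|\asymp(N!)^{-2}$ on $I$ for large $N$. Every monic polynomial of degree $n$ has norm $\gtrsim(L/2)^n$ there, the minimum being that of the Legendre polynomial. By Stirling's formula, $e(\Lambda)\gtrsim n^{-2}(eL/n)^n$. Widom's formula [15] gives $d_n^{1/n}\sim e\pi L/(4n)$, and (11) follows. ∎

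## Appendix II - Computation of the Number of Samples

Constants may now depend on $\epsilon$. Enlarging $I$ can only increase $e(\Lambda)$, and a bounded change in $T$ does not affect (10). Moving the ends of $I$ inward or outward and recentering, we may therefore assume that $\pm L$ belong to $X'=X+\frac12$. Then $T$ is an integer.

Both halves of the proof use the operator

$$H\alpha(y)=\frac1\pi\int_I\frac{\alpha(t)}{y-t}\,dt,\qquad y\notin I.$$

Substitute $t=L\tanh(v'/2)$ and $y=L\coth(v/2)$, including the square roots of the Jacobians so that norms are preserved. Apart from the factor $\operatorname{sgn}v$, the operator becomes convolution with

$$K(v)=\frac1{2\pi\cosh(v/2)},\qquad \widehat K(\xi)=\operatorname{sech}\pi\xi.\tag{20}$$

The distance from $y$ to $I$ is $r=T/(e^{|v|}-1)$, and $|dy/dv|=r(r+T)/T$.

For $\epsilon<1/\sqrt2$ put $\xi_0=\gamma(\epsilon)/(2\pi)$ and $\kappa=\operatorname{sech}\pi\xi_0$. Then

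$$2/\kappa^2-1=1/(2\epsilon^2).\tag{21}$$

**Lemma 6:** Let $v_j=(j+\frac12)\pi/\xi_0$ for $j\in\mathbb Z$. If $\alpha\in\mathcal L_2(\mathbb R)$ and $Z=K*\alpha$, then

$$\|Z\|\le\kappa\|\alpha\|+O(1)\Bigl(\sum_j|Z(v_j)|^2\Bigr)^{1/2}.$$

**Proof:** Suppose first that all $Z(v_j)$ vanish. For almost every $|\xi|<\xi_0$, the numbers $z_m=\widehat Z(\xi+2m\xi_0)$ then satisfy $\sum(-1)^mz_m=0$. Put

$$c_m=\cosh^2\pi(\xi+2m\xi_0)-\cosh^2\pi\xi_0.$$

Only $c_0$ is negative, and

$$\frac{\sinh2\pi\xi_0}{c_m}=\coth\pi(\xi+(2m-1)\xi_0)-\coth\pi(\xi+(2m+1)\xi_0).$$

The sum over $m$ telescopes to $-2$. Thus $\sum_{m\ne0}1/c_m<1/|c_0|$, and the Schwarz inequality gives $|c_0||z_0|^2\le\sum_{m\ne0}c_m|z_m|^2$. Integrating over $\xi$ yields $\|Z\|\le\kappa\|\alpha\|$.

In general, let $Z_1$ be the cardinal series with spectrum in $[-\xi_0,\xi_0]$ taking the values $Z(v_j)$. Then $Z_1=K*\alpha_1$ with $\|\alpha_1\|\le\|Z_1\|/\kappa$. Apply the first case to $Z-Z_1$. ∎

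**Lemma 7:** Let $\epsilon<1/\sqrt2$, let $R$ be a large integer, and let $T\ge R^2$. Form $\Lambda$ from all grid points within $R^2$ of $I$, together with the grid points nearest to those $y_j=L\coth(v_j/2)$ whose distance $r_j$ from $I$ is at least $R$. Then

$$|\Lambda|\le T+\pi^{-2}\gamma(\epsilon)\log T+O(R^2),\qquad e(\Lambda)\le\epsilon+O(1/\log R).$$

**Proof:** The count follows from $|v_j|\le\log(1+T/R)$. Let $f=Bx\in P$ vanish on $\Lambda$.

Fix a Schwartz function $\varphi$ whose transform lies between 0 and 1, equals 1 on $[-\pi,\pi]$, and vanishes outside $[-2\pi,2\pi]$. Let $\beta$ and $\alpha$ be the restrictions of $\varphi*x$ to $X$ and $X'$. The sampling theorem at twice the Nyquist rate gives

$$\|\alpha\|^2+\|\beta\|^2\le2,\qquad 2f|_X=\beta+M\alpha,\tag{22}$$

where $M=(s_k(t))_{k\in X,\,t\in X'}$ is unitary. Its entries are $S(t)/(S'(k)(t-k))$, with $S(t)=\pm1$ and $S'(k)=\pm\pi$.

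Let $\tilde\alpha$ equal $S(t)\alpha(t)$ on $[t,t+1)$, for each $t\in X'\cap[-L,L)$. If $k\in X$ is at distance $r\ge2$ from $I$ and $|y-k|\le\frac12$, then

$$|\beta(k)|+\bigl||M\alpha(k)|-|H\tilde\alpha(y)|\bigr|\lesssim1/r.\tag{23}$$

Indeed, replacing the sum over $[-L,L)$ by the integral costs $O(r^{-3/2})$. The other terms are controlled by $|\varphi*x(t)|\lesssim(1+\operatorname{dist}(t,I))^{-3}$.

Let $\alpha_*$ represent $\tilde\alpha$ in the variable $v'$, and put $Z=K*\alpha_*$. Since $r_j\lesssim T$, (22) and (23) give $|Z(v_j)|^2\lesssim1/r_j$ whenever $r_j\ge R$. These distances grow at least geometrically on each side, so the sum of the squares is $O(1/R)$.

Choose $0\le\chi(v)\le1$, equal to 1 where $r\ge R^2$ and to 0 where $r\le R$, with Lipschitz constant $O(1/\log R)$. Then

$$|\chi Z-K*(\chi\alpha_*)|\lesssim\frac{(|v|K)*|\alpha_*|}{\log R}.$$

The right side is $O(1/\log R)$ both in $\mathcal L_2$ and in $\ell^2$ on the points $v_j$. Lemma 6 applied to $\chi\alpha_*$ gives $\|\chi Z\|\le\kappa\|\alpha\|+O(1/\log R)$.

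Let $D$ be the norm of $M\alpha$ over the grid points farther than $R^2$ from $I$. By (23), $D\le\kappa\|\alpha\|+O(1/\log R)$. At the remaining grid points $\beta=-M\alpha$, so (22) gives $2\|\alpha\|^2-D^2\le2$. With (21), these inequalities yield $D\le2\epsilon+O(1/\log R)$. Finally $\|f\|\le D/2+O(1/R)$. ∎

For the lower bound we must exclude the possibility that samples well inside $I$ can profitably be traded for samples outside it.

**Lemma 8:** Fix $0<\epsilon<1$ and $C_2$. For sufficiently large $T$, any $\Lambda\subset X$ with $e(\Lambda)\le\epsilon$ and $|\Lambda|\le T+C_2\log T$ contains every grid point of $I$ at distance at least $\log^7T$ from its ends.

**Proof:** For an interval $[t_0,t_1]$ and finitely many real points $k$ outside it, define the Blaschke product

$$\Theta(z)=\prod_k\frac{\zeta(k)-\zeta(z)}{\zeta(k)+\zeta(z)},\qquad \zeta(z)=\sqrt{\frac{z-t_1}{z-t_0}},\quad\operatorname{Re}\zeta>0.\tag{24}$$

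It is analytic and bounded by one off the interval, and has conjugate boundary values $e^{\pm i\theta(t)}$ on it. Writing $r_k=\operatorname{dist}(k,I)$, we first show that

$$\sum_{k\in\Lambda\setminus I}(1/r_k+1/T)^{1/2}\le2\log^3T.\tag{25}$$

Otherwise one side, say the right, contributes more than $\log^3T$. Fix $\eta>0$ with $\epsilon+2\sqrt\eta<1$. Set aside $q=\lceil C_3\log T\rceil$ samples $k_1,\dots,k_q$ on the right, where $C_3$ is a large constant. Each term of (25) is at most 2, so the other samples on the right still contribute at least $\frac12\log^3T$.

Form (24) from those other samples and the interval $[-L,L-\eta]$. The Chebyshev–Markov function $\Omega=(\Theta+1/\Theta)/2$ is even in $\zeta$, hence rational in $z$. It has simple poles at these samples, is finite at infinity, and satisfies $|\Omega|\le1$ on $[-L,L-\eta]$. On $J=[L-\eta/2,L]$ we have

$$1>\zeta(t)/\zeta(k)\ge\tfrac12\sqrt\eta\,(1/r_k+1/T)^{1/2},$$

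so that $|\Omega|\ge\frac12\exp(\frac12\sqrt\eta\log^3T)$ there.

The functions $v=S\Omega p/\prod_{i\le q}(t-k_i)$, $\deg p<q$, form a $q$-dimensional subspace of $\Phi_\Lambda$, by partial fractions. On $I$ the denominator varies by a factor at most $(2T+1)^q$. Chebyshev's growth bound gives $\max_I|p|\le e^{O(q\log T)}\|p\|_J$, and $|S|\ge\frac12$ on $J$. Since $q\log T=o(\log^3T)$, all but $o(1)$ of the norm of $v$ on $I$ comes from $[L-\eta,L]$, uniformly in $v$.

A unit vector $g\in\mathcal B$ has $|g|\le1$. Its projection in $\mathcal L_2(I)$ onto this subspace therefore has norm at most $2\sqrt\eta$. By (3), the orthogonal complement of the subspace within $\Phi_\Lambda$ approximates every such $g$ on $I$ to within $\epsilon+2\sqrt\eta$. Thus $d_{|\Lambda|-q}\le\epsilon+2\sqrt\eta$, contrary to (4) when $C_3$ is large. This proves (25).

Now suppose that $h\in I$ is a hole at distance at least $D=\log^7T$ from the ends. By (3) there is $v\in\Phi_\Lambda$ with $\|s_h-v\|_I\le\epsilon$. Necessarily $v(h)=0$ and $\|v\|_I\le2$.

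This time form (24) from $I$ and all of $\Lambda\setminus I$. Put

$$W_0(z)=\frac{S(z)}{\prod_{k\in X\cap I}(z-k)}\exp\int_I\log(z-s)\,ds.$$

Case (d) of Lemma 2 gives $|W_0(z)|\lesssim e^{\pi|\operatorname{Im}z|}$, and $|W_0|\asymp1$ on $I$. The function $v\Theta/W_0$ is analytic and bounded off $I$ and vanishes at infinity. Cauchy's formula and (19) therefore give $\|v\Theta\|_{\mathbb R\setminus I}\lesssim1$.

The functions $v(z)\Theta(z)e^{\pm i\pi(z-h)}/(z-h)$ are bounded, analytic and $O(z^{-2})$ in the upper and lower half-planes respectively. Their integrals over the real line vanish. Multiplying by $e^{\mp i\theta(h)}$ and subtracting, we get

$$\int_Iv(t)\,\frac{\sin\bigl(\pi(t-h)+\theta(t)-\theta(h)\bigr)}{\pi(t-h)}\,dt=O(D^{-1/2}).\tag{26}$$

For $|t-h|\le D/2$, differentiation of (24) and use of (25) give

$$|\theta'(t)|=\sum_{k\in\Lambda\setminus I}\frac{\sqrt{k^2-L^2}}{|k-t|\sqrt{L^2-t^2}}\lesssim\frac{\log^3T}{\sqrt D}\to0.$$

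The kernel in (26) thus differs from $s_h$ by $o(1)$ in $\mathcal L_2(I)$. Hence $\int_Ivs_h\to0$, while $\|s_h\|_I\to1$. This contradicts $\|s_h-v\|_I\le\epsilon$. ∎

**Proof of Theorem 2:** Apply Lemma 7 with an error slightly below $\min(\epsilon,1/\sqrt2)$ and a sufficiently large fixed $R$. Since $\gamma$ is continuous, this proves the upper bound in (10). In particular, Lemma 8 applies to a smallest admissible set $\Lambda$.

For the lower bound, introduce the following operators on $\mathcal B$. Let $\mathbf A$ represent the form $\|g\|_I^2$. Let $\mathbf P_0$ and $\mathbf P_1$ be the projections onto the spans of the $s_t$ with $t\in X\cap I$ and $t\in X'\cap[-L,L)$ respectively. Both have rank $T$. Let $\mathbf Z$ project onto the span of those $s_k$, $k\in X\cap I$, at distance less than $\log^7T$ from the ends. Put

$$\mathbf G_1=\mathbf A-\epsilon^2(1-\mathbf P_0),\qquad \mathbf G=\mathbf G_1-\epsilon^2\mathbf Z.$$

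The operator $\mathbf G$ has at most $|\Lambda|$ positive eigenvalues. Indeed, let $g$ be orthogonal to $\Phi_\Lambda$ in $\mathcal L_2(I)$, and let $g_1$ be its cardinal series with the terms in $\Lambda$ removed. By (3) and Lemma 8,

$$\|g\|_I^2=\min_{v\in\Phi_\Lambda}\|g_1-v\|_I^2\le\epsilon^2\|g_1\|^2\le\epsilon^2\bigl((1-\mathbf P_0+\mathbf Z)g,g\bigr).$$

So $\mathbf G\le0$ on a subspace of codimension $|\Lambda|$.

Call an operator *negligible* if its squared Hilbert–Schmidt norm is $o(\log T)$. For each fixed $\eta>0$, such an operator is the sum of one of norm at most $\eta$ and one of rank $o(\log T)$. It therefore affects a count of eigenvalues or singular values only by a shift $\eta$ in the level and an error $o(\log T)$. We make two negligible changes.

First, summing over the instants belonging to $\mathbf Z$,

$$\|(1-\mathbf A)\mathbf Z\|_{HS}^2\le\sum_k\|s_k\|_{\mathbb R\setminus I}^2\lesssim\log\log T.$$

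With $\mathbf G'=(1-\mathbf Z)\mathbf G_1(1-\mathbf Z)$, the operators $\mathbf G_1$ and $\mathbf G$ thus differ negligibly from $\mathbf Z+\mathbf G'$ and $(1-\epsilon^2)\mathbf Z+\mathbf G'$. These two have equally many eigenvalues above any level in $(0,1-\epsilon^2)$.

Second, $\mathbf A-\frac12(\mathbf P_0+\mathbf P_1)$ has bounded trace norm. Its form is $\int|g|^2d\mu$, where $\mu$ is Lebesgue measure on $[-L,L)$ less a mass $\frac12$ at each point of $X\cup X'$ there. We may replace $\mu$ by $\psi*\mu$, where $\psi$ is a fixed even Schwartz function whose transform equals 1 on $[-2\pi,2\pi]$ and is supported in $(-4\pi,4\pi)$. By Poisson summation, convolution with $\psi$ annihilates the corresponding measure on the whole line. Hence $\psi*\mu$ decays rapidly away from $\pm L$. Its $\mathcal L_1$ norm is $O(1)$, and this bounds the trace norm.

Consequently, for every small fixed $\eta>0$,

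$$|\Lambda|\ge\#\{\text{eigenvalues of }\mathbf G_0\text{ above }3\eta\}-o(\log T),\qquad \mathbf G_0=\tfrac12(\mathbf P_0+\mathbf P_1)-\epsilon^2(1-\mathbf P_0).\tag{27}$$

The form of $\mathbf G_0$ is at least $\frac12$ on unit vectors in the range of $\mathbf P_0$. This gives $T$ eigenvalues, and settles the case $\epsilon\ge1/\sqrt2$.

Let $\epsilon<1/\sqrt2$. Two finite-rank projections split the space into orthogonal invariant blocks of dimension one or two [16]. On a two-dimensional block where their ranges meet at angle $\vartheta$, the larger eigenvalue of $\mathbf G_0$ lies in $[\frac12,1]$, and the determinant is

$$\tfrac14\sin^2\vartheta-\tfrac12\epsilon^2(2-\sin^2\vartheta).$$

By (21), this is positive exactly when $\sin\vartheta>\kappa$. A one-dimensional block with $\mathbf P_0=0$ and $\mathbf P_1=1$ has the eigenvalue $\frac12-\epsilon^2>0$.

Fix $\kappa<\kappa'<1$ and take $\eta$ small. The count in (27) is then at least $T$ plus the number of singular values of $(1-\mathbf P_0)\mathbf P_1$ exceeding $\kappa'$.

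Apart from signs of rows and columns, this last operator has the matrix $1/(\pi(k-t))$, with $k\in X\setminus I$ and $t\in X'\cap[-L,L)$. Regard it as a kernel constant on the squares $[k-\frac12,k+\frac12]\times[t,t+1]$, and discard the four unit intervals touching $\pm L$. It then differs from the kernel of $H$ by $O(|y-t|^{-2})$, which has bounded Hilbert–Schmidt norm. In the variables of (20), the remaining region includes $|v|,|v'|\le\log(T-1)$.

We apply the theorem of Kac, Murdock and Szegő [17]. For convolution with $K$ compressed to an interval of length $l$, it states that the number of eigenvalues above $\kappa'$ is

$$\frac l{2\pi}\,\bigl|\{\xi:\widehat K(\xi)>\kappa'\}\bigr|+o(l).$$

Writing $\kappa'=\operatorname{sech}\pi\xi'$, and using continuity in $\kappa'$ to absorb the negligible difference, we obtain

$$|\Lambda|\ge T+\frac{2\xi'}\pi\log T-o(\log T).$$

Let $\xi'$ increase to $\xi_0=\gamma(\epsilon)/(2\pi)$. This is the lower bound in (10). ∎
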